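# Quasi-Polynomial Stability of Direction Finding on Arbitrary Lattice Arrays with Random Sources: A Mahler Measure Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiple invariance ESPRIT resolves correlated sources from exact data when a Nonuniform Linear Array (NLA) contains enough shift-invariant subarrays. We prove a guarantee for noisy data that needs no subarray structure. In any fixed dimension, consider $I$ sensors at arbitrary integer positions of size at most $L$ that generate the integer lattice. Let $R\le I-C\sqrt{I\log I}$ sources have independent, uniformly distributed spatial frequencies. With probability at least $1-1/I$, the smallest singular value of the response matrix is at least $\eta=L^{-C\log I/\log(I/R)}$. On the same event, the distance from any response vector to the signal subspace is at least $\eta$ times the distance from its frequency to the nearest source. If the signals are linearly independent, MUSIC therefore finds all sources at relative noise levels up to a fixed power of $\eta$. This tolerance is inverse quasi-polynomial for fixed $R/I<1$ and inverse polynomial for $R\le I^{1-\varepsilon}$. For polynomial apertures and $I-R\le I/\log I$, the Uniform Linear Array (ULA) shows that $\log(1/\eta)$ is optimal up to a factor $O(\log^2 I)$.**

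***Index Terms*—array processing, direction-of-arrival estimation, sparse array, nonredundant array, generalized Vandermonde matrix, MUSIC, Mahler measure.**

## I. Introduction

A sparse array offers a large aperture with few sensors. When the sources are correlated, the usual reduction to a virtual ULA is unavailable. It is then unclear how many sources one gives up in exchange for the aperture.

Vaidyanathan and Pal [2] explained why direct MUSIC succeeds on a sparse ULA with one additional sensor. Sørensen and De Lathauwer [1] treated a much larger class by combining several shift invariances in a coupled Canonical Polyadic Decomposition (CPD). Their guarantee concerns exact data, and the number of sources that it covers depends on the geometry. For nonredundant arrays, as they point out, it covers one source.

Sparse arrays can have ambiguous source configurations, which have been studied in detail [3]–[5]. On the other hand, the trisecant lemma gives uniqueness for generic sources; see [6] and, for structured matrix factorizations, [7]. Generic uniqueness does not say how close a typical configuration is to an ambiguous one, so it does not quantify the tolerable noise.

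The quantitative results known to us restrict the array. They concern ULAs with separated sources or clumps [8]–[10], coarrays with uncorrelated sources [11], or randomly placed sensors [12]. Results on random subdictionaries [13] need small coherence and lose a logarithmic factor in the number of columns. The closest random matrix work is that of Tucci and Whiting [14]. They show that a square random Vandermonde matrix has smallest singular value at most $e^{-c\sqrt I}$ with high probability, and they study the bulk spectrum for general exponents.

We show that every array that generates its lattice resolves $I-O(\sqrt{I\log I})$ uniformly random sources with linearly independent signals. The noise tolerance depends on the geometry only through $I$ and the aperture. This includes nonredundant, coprime and L-shaped arrays, and ULAs with an arbitrary fixed set of failed sensors, provided that the working sensors generate the lattice.

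The proof uses Jensen's formula one variable at a time, as in the theory of the Mahler measure [15], and a comparison inequality modeled on Talagrand's two-point inequalities [16]. The main new step is to apply both tools to the numerical rank of an artificial cluster of sources. Spurious directions are then excluded by a quantitative form of the trisecant argument, together with the constant modulus lifting of [17].

Section II collects the prerequisites. Section III states and proves the main theorem, for linear and multidimensional arrays at once. Section IV derives the guarantee for MUSIC, Section V discusses sharpness, and Section VI concludes.

*Notation:* Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $*$ is the Hadamard product. We put $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries the uniform probability measure $\mu$. For $\theta\in\mathbb T^d$, $|\theta|$ is the maximum-norm distance from $\theta$ to $\mathbb Z^d$. The orthogonal projector onto the complement of a subspace $V$ is $\mathbf P_V^\perp$. Constants, including those in $O(\cdot)$, depend only on $d$.

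## II. Algebraic and Probabilistic Prerequisites

### A. Volumes and trigonometric polynomials

For a square or tall matrix $\mathbf B$, let $\operatorname{vol}\mathbf B=\det(\mathbf B^H\mathbf B)^{1/2}$. This is the product of its singular values. By the Cauchy–Binet formula, it is at least the modulus of any maximal minor. Also,

$$\operatorname{vol}[\mathbf B_1,\mathbf B_2]=\operatorname{vol}\mathbf B_1\cdot\operatorname{vol}\big(\mathbf P^\perp_{\operatorname{range}(\mathbf B_1)}\mathbf B_2\big)\le\operatorname{vol}\mathbf B_1\cdot\operatorname{vol}\mathbf B_2. \tag{1}$$

Let $F$ be a trigonometric polynomial on $\mathbb T$ whose highest frequency has coefficient $c$. Jensen's formula gives

$$\int_0^1\log|F(\tau)|\,d\tau\ge\log|c|. \tag{2}$$

We need the following result only for a bounded number of terms.

**Theorem II.1** (Lawton [18]). *If $F$ has $k\ge2$ nonzero terms and $|c|=1$, then $\mu\{|F|\le x\}\le C_kx^{1/(k-1)}$ for all $x>0$, where $C_k$ depends only on $k$.*

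### B. A comparison inequality

Call a measurable real function $f$ on finite multisets of $\mathbb T^d$ *admissible* if adding a point increases its value by an amount in $[0,1]$. We write the union of multisets as a sum.

**Lemma II.2.** *Let $\Theta$ consist of $R$ independent points with a common density bounded by $D$. Let $Z$ consist of $n$ independent uniform points, where $\kappa=n/(DR)\ge1$. Every admissible $f$ satisfies*

$$\mathbb E\,\kappa^{f(\Theta)}\cdot\mathbb E\,\kappa^{-f(Z)}\le n+1.$$

*Proof:* Let $X_1,X_2,\dots$ be independent. Each is empty with probability $1-R/n$ and is otherwise one point with the given density. Let $Y_1,Y_2,\dots$ be independent uniform points. We show by induction on $k$ that every admissible $f$ satisfies

$$\mathbb E\,\kappa^{f(X_1+\dots+X_k)}\cdot\mathbb E\,\kappa^{-f(Y_1+\dots+Y_k)}\le1. \tag{3}$$

The case $k=0$ is trivial. For $x\in\mathbb T^d\cup\{\emptyset\}$, put

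$$G(x)=\mathbb E\,\kappa^{-f(x+Y_1+\dots+Y_{k-1})},\qquad u(x)=G(\emptyset)/G(x)\in[1,\kappa].$$

The induction hypothesis for $f(x+\cdot)$ bounds the left side of (3) by $\mathbb E\,u(X_k)\cdot\mathbb E[1/u(Y_k)]$. With $y=\int(u-1)\,d\mu$, we have

$$\mathbb E\,u(X_k)\le1+\frac y\kappa,\qquad \mathbb E\frac1{u(Y_k)}=1-\int\frac{u-1}{u}\,d\mu\le1-\frac y\kappa .$$

This proves (3).

Now take $k=n$. The number of nonempty $X_j$ is binomial with mode $R$, so it equals $R$ with probability at least $1/(n+1)$. On that event, $X_1+\dots+X_n$ is distributed as $\Theta$. ∎

## III. Stable Identifiability on Arbitrary Lattice Arrays

Let $\mathbf n_1=\mathbf 0,\mathbf n_2,\dots,\mathbf n_I\in\mathbb Z^d$ be distinct sensor positions with $\|\mathbf n_i\|_\infty\le L$. For $R$ narrowband far-field sources and $K$ snapshots, the noiseless data are

$$\mathbf X=\mathbf A\mathbf S^T,\qquad \mathbf A=[\mathbf a(\theta_1),\dots,\mathbf a(\theta_R)],\qquad \mathbf a(\theta)=[e(\mathbf n_i\cdot\theta)]_{i=1}^I, \tag{4}$$

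where $\mathbf S\in\mathbb C^{K\times R}$ and $\theta_r\in\mathbb T^d$ is a spatial frequency. For $d=1$ this is the model of [1], with generators $x_r=e(\theta_r)$. On a linear half-wavelength grid, directions that are isotropic in space give uniform spatial frequencies.

Identifiability requires that

$$\mathbf n_2,\dots,\mathbf n_I\ \text{ generate the group }\mathbb Z^d. \tag{5}$$

Otherwise $\mathbf a(\theta+\xi)=\mathbf a(\theta)$ for some $\xi\ne0$. For $d=1$, condition (5) reads $\operatorname{GCD}(n_2,\dots,n_I)=1$.

**Theorem III.1.** *For each $d$ there is a constant $C$ with the following property. Fix any array as above. Let $\theta_1,\dots,\theta_R$ be independent with a common density bounded by $D$. Let $0<p\le1/2$, and assume that the load $\rho=DR/I$ satisfies*

$$\rho<1,\qquad(1-\rho)^2I\ge C\log(I/p). \tag{6}$$

*Put*

$$h=\frac{\log(I/p)}{\log(1/\rho)},\qquad \eta=(L/p)^{-Ch}.$$

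*With probability at least $1-p$ we have*

$$\sigma_{\min}(\mathbf A)\ge\eta \tag{7}$$

*and, provided that (5) holds,*

$$\operatorname{dist}\big(\mathbf a(\theta),\operatorname{range}(\mathbf A)\big)\ge\eta\min_r|\theta-\theta_r|\quad\text{for all }\theta\in\mathbb T^d. \tag{8}$$

The statement in the abstract is the case $D=1$, $p=1/I$, since $I\le(2L+1)^d$. Sources confined to a sector are covered by taking $D>1$.

Subsection III-A explains the idea. Subsections III-B and III-C prove (7) and (8), respectively.

### A. Illustration

Consider the nonredundant array $\{0,1,4,9,11\}$ mentioned in [1], with five uniform sources. As a polynomial in $x_5$, the determinant of $\mathbf A$ has as leading coefficient the determinant for the array $\{0,1,4,9\}$. Repeated use of (2) gives $\mathbb E\log|\det\mathbf A|\ge0$. Only the ordering of the sensors was used.

For any square response matrix we also have $|\det\mathbf A|\le I^{I/2}$. The expected loss of logarithmic volume is thus $O(I\log I)$. This still allows a single singular value of size $e^{-I\log I}$.

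To exclude that possibility, we show that a source can rarely be very close to the span of the others unless a short arc of response vectors is close to it as well. A cluster of $m$ points on this arc then loses nearly all of its numerical rank modulo the sources. The volume estimate shows that a cluster loses little rank on average, even when more sources are present. Lemma II.2 turns this average into a probability that is exponentially small in $m$.

### B. Conditioning of the response matrix

*1) Parameters:* Let $\mathbf v=(1,2L+1,\dots,(2L+1)^{d-1})$. The integers $\nu_i=\mathbf n_i\cdot\mathbf v$ are distinct, and $|\nu_i|<(2L+1)^d/2$. A prime denotes differentiation in the direction $\mathbf v$. Put

$$Q=\frac{10(2L+1)^d}{p},\qquad \beta=(p/I)^{d+5},\qquad m=4\lceil(d+6)h\rceil,$$

$$\delta=Q^{-d-8},\qquad t=\delta^{6m},\qquad M=Q^7/t^3.$$

We have $Q\ge10I/p$, $\|[\mathbf a,\mathbf a']\|\le Q^2$ and $\|\mathbf a''\|\le Q^3$. Since $\rho\ge1/I$, we also have $h\ge1$, and

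$$Q^{100}\le M\le(L/p)^{O(h)}. \tag{9}$$

Let $n=\lceil(1+\rho)I/2\rceil$ and $k=\lfloor(I-n)/m\rfloor$. Because $h\le\log(I/p)/(1-\rho)$, condition (6) with $C\ge32(d+6)$ gives

$$m\le(1-\rho)I/4\le I-n.$$

Hence $k\ge(1-\rho)I/(8m)$. Moreover, $1/(1-\rho)\le1+1/\log(1/\rho)\le2h\le m/8$. We obtain

$$I\le km^2,\qquad \kappa:=\frac n{DR}\ge\frac{1+\rho}{2\rho}\ge\rho^{-1/2}. \tag{10}$$

*2) A cluster keeps most of its rank on average:* Define the cluster matrix

$$\mathbf U(\theta)=[\mathbf a(\theta),\mathbf a(\theta+\delta\mathbf v),\dots,\mathbf a(\theta+(m-1)\delta\mathbf v)].$$

For a multiset $Z$, let $\mathbf P_Z^\perp$ project onto the complement of the span of its response vectors. Let $f_\theta(Z)$ count how many of the $m$ singular values of $\mathbf P_Z^\perp\mathbf U(\theta)$ are at most $t$.

Adding a point to $Z$ subtracts a positive semidefinite matrix of rank at most one from $\mathbf U^H\mathbf P_Z^\perp\mathbf U$. By eigenvalue interlacing, $f_\theta$ is admissible.

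**Lemma III.2.** *If $Z$ consists of $n$ independent uniform points, then $\mathbb Ef_\theta(Z)\le m/4$ for every $\theta$.*

*Proof:* The unitary matrix $\operatorname{diag}(\mathbf a(\theta))$ maps $\mathbf a(z)$ to $\mathbf a(z+\theta)$. Thus $f_\theta(Z)=f_0(Z-\theta)$, and the expectation $\bar f=\mathbb Ef_\theta(Z)$ does not depend on $\theta$.

Write $Z=\{z_1,\dots,z_n\}$, draw further independent uniform points $\psi_1,\dots,\psi_k$, and form

$$\mathbf B=[\mathbf a(z_1),\dots,\mathbf a(z_n),\mathbf U(\psi_1),\dots,\mathbf U(\psi_k)].$$

This matrix consists of $n+k$ independent blocks and has at most $I$ columns. We estimate its volume from both sides.

Up to unimodular row factors, each $m\times m$ submatrix of $\mathbf U(\psi)$ is a Vandermonde matrix with nodes $e(\nu_i\delta)$. Any two nodes are at distance at least $4\delta$. Every maximal minor of $\mathbf U(\psi)$ therefore has modulus at least $\delta^{m^2/2}$. For a block with one column, these minors have modulus one.

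Fix a maximal square submatrix of $\mathbf B$ and one of its blocks. Replace the point $\psi$ that defines this block by $\psi+\tau\mathbf v$, with $\tau$ uniform on $\mathbb T$. This preserves the joint distribution and multiplies row $i$ of the block by $e(\nu_i\tau)$.

Expand the determinant along the block. Exactly one term has the highest frequency in $\tau$, namely the one that assigns the rows with the largest $\nu_i$ to the block. Its coefficient is, up to sign, a minor of the block times the complementary minor. We apply (2) and repeat the argument on the complementary minor. After all blocks have been removed, we find

$$\mathbb E\log\operatorname{vol}\mathbf B\ge-\tfrac12km^2\log(1/\delta). \tag{11}$$

For the upper bound, (1) gives

$$\operatorname{vol}\mathbf B\le I^{n/2}\prod_{j=1}^k\operatorname{vol}\big(\mathbf P_Z^\perp\mathbf U(\psi_j)\big)\le Q^I\,t^{\sum_jf_{\psi_j}(Z)},$$

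because $\|\mathbf U\|\le\sqrt{mI}\le Q$. Take logarithms and expectations, and use (10) and (11):

$$k\bar f\log(1/t)\le I\log Q+\tfrac12km^2\log(1/\delta)\le\tfrac32km^2\log(1/\delta).$$

Since $t=\delta^{6m}$, it follows that $\bar f\le m/4$. ∎

*3) From the average to a tail bound:* Let $\Theta=\{\theta_1,\dots,\theta_R\}$, and define the random set

$$\mathcal B=\{\theta:f_\theta(\Theta)\ge3m/4\}.$$

By convexity and Lemma III.2, $\mathbb E\kappa^{-f_\theta(Z)}\ge\kappa^{-m/4}$. Lemma II.2, Markov's inequality and (10) give

$$\Pr(\theta\in\mathcal B)\le(n+1)\kappa^{-m/2}\le I\rho^{m/4}\le\beta,$$

where the last step uses $\rho^h=p/I$. Consequently,

$$\mathbb E\,\mu(\mathcal B)\le\beta. \tag{12}$$

The *arc at $\theta$* is the set $\{\theta+\tau\mathbf v:0\le\tau\le m\delta\}$. We record two facts about arcs.

**Lemma III.3.**

*(i) Let $W$ be spanned by $\operatorname{range}(\mathbf A)$ and at most $d+2$ further vectors. If every response vector on the arc at $\theta$ lies within $t/Q$ of $W$, then $\theta\in\mathcal B$.*

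*(ii) Let $g$ be a real trigonometric polynomial on $\mathbb T^d$ such that every restriction $\tau\mapsto g(\theta+\tau\mathbf v)$ has degree at most $Q$. Then*

$$\mu\{g\le0\}\le\mu\{\theta:g\le0\text{ on the whole arc at }\theta\}+\beta.$$

*Proof:* (i) We have $\|\mathbf P_W^\perp\mathbf U(\theta)\|\le\sqrt m\,t/Q\le t$. Interlacing gives $f_\theta(\Theta)\ge m-d-2\ge3m/4$.

(ii) A restriction that is not identically zero has at most $2Q$ zeros on $\mathbb T$. If it is nonpositive at $\tau$ but positive somewhere in $[\tau,\tau+m\delta]$, then this interval contains a zero. Such values of $\tau$ have measure at most $2Qm\delta\le\beta$. Average over $\theta$. ∎

*4) From arcs to sources:* Subsection III-C needs a few derivative columns in addition to $\mathbf A$, so we include them here.

**Proposition III.4.** *With probability at least $1-p/3$, every $J\subseteq\{1,\dots,R\}$ with at most $d+1$ elements satisfies*

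$$\sigma_{\min}\big[\mathbf A,(\mathbf a'(\theta_s))_{s\in J}\big]\ge1/M. \tag{13}$$

*Proof:* It suffices to treat sets $J$ of size $\min(R,d+1)$. Fix such a set and a source index $r$. Let $V$ be the span of the columns in (13) that belong to the other sources. Put

$$\mathbf b(\theta)=\mathbf P_V^\perp\mathbf a(\theta),\qquad w(\theta)=\operatorname{vol}[\mathbf b(\theta),\mathbf b'(\theta)],$$

$$B_1=\{\|\mathbf b\|\le t/Q\},\qquad B_2=\{w\le(t/Q^2)\|\mathbf b\|^2\}.$$

After squaring, both sets are defined by trigonometric polynomials of the kind in Lemma III.3(ii).

If the arc at $\theta$ lies in $B_1$, then $\theta\in\mathcal B$ by Lemma III.3(i).

Suppose that the arc lies in $B_2$ and that $\mathbf b$ does not vanish identically on it. The complex line spanned by $\mathbf b$ extends smoothly through the isolated zeros of $\mathbf b$, as one sees by dividing by a power of $\tau-\tau_0$. This line turns with angular speed $w/\|\mathbf b\|^2\le t/Q^2$. Since $m\delta\le1$ and $\|\mathbf b\|\le Q$, the vector $\mathbf b$ stays within $t/Q$ of one fixed line. Adjoining this line to $V+\operatorname{range}(\mathbf A)$ shows again that $\theta\in\mathcal B$.

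Thus $\mu(B_j)\le\mu(\mathcal B)+\beta$ for $j=1,2$. The sets $B_j$ are independent of $\theta_r$, so (12) gives

$$\Pr(\theta_r\in B_1\cup B_2)\le4D\beta.$$

As $D\le I$, the union over $J$ and $r$ has probability at most $4I^{d+3}\beta\le p/3$.

Outside this union, $w(\theta_r)\ge t^3/Q^4$, and hence

$$\sigma_{\min}[\mathbf b(\theta_r),\mathbf b'(\theta_r)]\ge t^3/Q^6.$$

Let $\mathbf y$ be a linear combination of the columns in (13). Applying $\mathbf P_V^\perp$ shows that the one or two coefficients of source $r$ have norm at most $Q^6\|\mathbf y\|/t^3$. Summing the squares over $r$ proves (13). ∎

In view of (9), this proves (7). We denote the event of Proposition III.4 by $\mathcal G$.

### C. Exclusion of spurious directions

We first show that a near dependency can involve only a few sources. The constant modulus of the entries of $\mathbf a(\theta)$ then reduces their number to one. Condition (5) settles that last case.

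**Lemma III.5.** *Fix an index $r$, a vector $\mathbf y$ with $\|\mathbf y\|\le M$, and $0<\gamma,\omega\le1$. Consider the event that $\mathcal G$ holds and that some $\mathbf c$ satisfies*

$$\|\mathbf a(\theta_r)*\mathbf y-\mathbf A\mathbf c\|\le\omega,\qquad |c_s|\ge\gamma\ \text{ for at least }d+1\text{ indices }s\ne r.$$

*Its probability is at most $(M^7\omega/\gamma^2)^{d+1}$.*

*Proof:* Fix a set $J\not\ni r$ of $d+1$ indices, and fix the sources outside $J$. For $s\in J$ write $\theta_s=\phi_s+\tau_s\mathbf v$, with $\phi_s$ fixed. Let $\mathcal T\subseteq\mathbb T^{d+1}$ be the set of $\boldsymbol\tau$ for which the event occurs with these indices.

Take $\boldsymbol\tau$ and $\boldsymbol\tau+\boldsymbol\Delta$ in $\mathcal T$, with matrices $\mathbf A,\tilde{\mathbf A}$ and coefficient vectors $\mathbf c,\tilde{\mathbf c}$. By (13), $\|\tilde{\mathbf c}\|\le2M^2$. Taylor's formula gives

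$$\tilde{\mathbf A}\tilde{\mathbf c}-\mathbf A\mathbf c=\mathbf A(\tilde{\mathbf c}-\mathbf c)+\sum_{s\in J}\tilde c_s\Delta_s\mathbf a'(\theta_s)+\mathbf z,\qquad\|\mathbf z\|\le M^3\|\boldsymbol\Delta\|^2.$$

The left side has norm at most $2\omega$. A second use of (13) yields

$$\gamma\|\boldsymbol\Delta\|/M\le2\omega+M^3\|\boldsymbol\Delta\|^2.$$

Therefore $\|\boldsymbol\Delta\|\le\gamma/(2M^4)$ implies $\|\boldsymbol\Delta\|\le4M\omega/\gamma$.

Partition $\mathbb T^{d+1}$ into at most $(M^5/\gamma)^{d+1}$ cubes of diameter at most $\gamma/(2M^4)$. The part of $\mathcal T$ in each cube has diameter at most $4M\omega/\gamma$. Hence $\mathcal T$ has measure at most $(4M^6\omega/\gamma^2)^{d+1}$.

Averaging over uniform $\phi_s$ gives the same bound for uniform sources in $J$. The density and the choice of $J$ contribute a factor of at most $(DR)^{d+1}\le(M/4)^{d+1}$. ∎

**Lemma III.6.** *Let $\mathbf H_J$ have the columns $\mathbf a(0)$ and $\mathbf a(\theta_s-\theta_{s'})$ for all ordered pairs $s\ne s'$ in $J$. With probability at least $1-p/3$, we have $\sigma_{\min}(\mathbf H_J)\ge Q^{-O(1)}$ for every $J$ with at most $d+1$ elements.*

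*Proof:* It suffices to treat sets of size $j=\min(R,d+1)$. Relabel $J$ as $\{1,\dots,j\}$. The matrix has $N=j(j-1)+1$ columns, and $N\le I$ by (6) if $C$ is large. Consider the minor on its first $N$ rows.

Substitute $\theta_s=\phi_s+2^s\tau\mathbf v$. The integers $0$ and $2^s-2^{s'}$ attached to the columns are distinct, and so are the integers $\nu_i$ attached to the rows. By the strict rearrangement inequality, exactly one of the $N!$ terms of the minor has the highest frequency in $\tau$. Its coefficient has modulus one.

Apply Theorem II.1 and average over uniform $\phi_s$. For $x<1$, the probability that the minor has modulus at most $x$ for some $J$ is $O((DR)^jx^{1/N!})$. This is at most $p/3$ for a suitable $x=Q^{-O(1)}$. Otherwise $\sigma_{\min}(\mathbf H_J)\ge x/N^{N-1}$ for every $J$. ∎

**Lemma III.7.** *Under (5), $\max_i|e(\mathbf n_i\cdot\xi)-1|\ge Q^{-O(1)}|\xi|$ for every $\xi\in\mathbb T^d$.*

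*Proof:* Let $x=\max_i\operatorname{dist}(\mathbf n_i\cdot\xi,\mathbb Z)$. The left side is at least $4x$.

Take $d$ linearly independent positions as the rows of $\mathbf G$, and put $q=|\det\mathbf G|\le d!L^d$. Round $\mathbf G\xi$ to an integer vector $\mathbf k$, and let $\xi_0=\mathbf G^{-1}\mathbf k\in q^{-1}\mathbb Z^d$. Cramer's rule gives $\|\xi-\xi_0\|_\infty\le d!L^{d-1}x$.

Each $\mathbf n_i\cdot\xi_0$ is a multiple of $1/q$ that lies within $(1+d\cdot d!L^d)x$ of an integer. If this bound is at least $1/q$, then $x\ge Q^{-O(1)}$ and we are done. Otherwise all $\mathbf n_i\cdot\xi_0$ are integers. Then (5) forces $\xi_0\in\mathbb Z^d$, so $|\xi|\le d!L^{d-1}x$. ∎

*Proof of Theorem III.1:* It remains to prove (8). We will choose $\gamma=M^{-c_1}$ and $\omega=M^{-c_2}$ with constants $c_2\ge c_1\ge1$.

For $0<\lambda\le1/2$ and $\|\mathbf u\|_\infty=1$, consider the normalized chord

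$$\mathbf y(\lambda,\mathbf u)=\frac{\mathbf a(\lambda\mathbf u)-\mathbf a(0)}\lambda,\qquad y_i=2\pi\sqrt{-1}\,(\mathbf n_i\cdot\mathbf u)\int_0^1e(x\lambda\,\mathbf n_i\cdot\mathbf u)\,dx.$$

The integral shows that $\|\mathbf y\|\le Q^2$ and that $\mathbf y$ is $Q^3$-Lipschitz in the maximum norm of its parameters. These parameters range over $2d$ boxes of dimension $d$. The chords therefore have an $\omega$-net of size at most $(M/\omega)^d$.

Apply Lemma III.5, with $2\omega$ in place of $\omega$, to every net point and every $r$. The total probability is at most

$$R\,M^d\,(2M^7/\gamma^2)^{d+1}\,\omega.$$

Given $c_1$, this is at most $p/3$ for a sufficiently large $c_2$. Thus, with probability at least $1-p$, none of these events occurs and the conclusions of Proposition III.4 and Lemma III.6 hold. We work on this event.

Let $\theta$ be a point other than a source, let $\theta_r$ be a nearest source, and put $\lambda=|\theta-\theta_r|$. Suppose that

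$$\|\mathbf a(\theta)-\mathbf A\mathbf x\|\le\omega\lambda \tag{14}$$

for some $\mathbf x$. Write $\theta=\theta_r+\lambda\mathbf u$, so that $\mathbf a(\theta)=\mathbf a(\theta_r)+\lambda\,\mathbf a(\theta_r)*\mathbf y(\lambda,\mathbf u)$. Passing to a nearest net point shows that at most $d$ indices $s\ne r$ have $|x_s|\ge\gamma\lambda$.

Let $J$ consist of these indices and $r$, and put $\mathbf w=\sum_{s\in J}x_s\mathbf a(\theta_s)$. Then

$$\|\mathbf a(\theta)-\mathbf w\|\le(\omega+R\sqrt I\,\gamma)\lambda\le M\gamma\lambda\le\tfrac12. \tag{15}$$

The entries of $\mathbf a(\theta)$ have modulus one. Hence the vector

$$\mathbf w*\bar{\mathbf w}-\mathbf a(0)=\Big(\sum_{s\in J}|x_s|^2-1\Big)\mathbf a(0)+\sum_{s\ne s'\in J}x_s\bar x_{s'}\,\mathbf a(\theta_s-\theta_{s'})$$

has norm at most $3M\gamma\lambda$. Lemma III.6 now gives $|x_sx_{s'}|\le M^{O(1)}\gamma\lambda$ for distinct $s,s'\in J$.

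By (15), some $s_0\in J$ has $|x_{s_0}|\ge1/(2d+2)$. All other coefficients in $J$ thus have modulus at most $M^{O(1)}\gamma\lambda$, and

$$\|\mathbf a(\theta)-x_{s_0}\mathbf a(\theta_{s_0})\|\le M^{O(1)}\gamma\lambda.$$

Since $\mathbf n_1=\mathbf 0$, the first entry gives the same bound for $|1-x_{s_0}|$. Lemma III.7 then yields

$$\lambda\le|\theta-\theta_{s_0}|\le M^{O(1)}\gamma\lambda.$$

The exponent $O(1)$ does not depend on $c_1$ or $c_2$. For a sufficiently large $c_1$, this is a contradiction. Hence (14) never holds, and (8) follows from (9). ∎

## IV. A Noise-Tolerant MUSIC Algorithm

Suppose that we observe $\mathbf T=\mathbf A\mathbf S^T+\mathbf N$, where $R$ is known and $\mathbf S$ has full column rank. The noise $\mathbf N$ may be deterministic and may depend on the sources. We use MUSIC [19], with a spacing rule that prevents a source from being selected twice.

**Algorithm 1** (MUSIC with a spacing rule).

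*Input:* $\mathbf T$, $R$, and $\Delta=\eta/(2\pi dL\sqrt I)$.

1. Compute the span $\hat V$ of $R$ dominant left singular vectors of $\mathbf T$.
2. Put $g(\theta)=\|\mathbf P_{\hat V}^\perp\mathbf a(\theta)\|$.
3. For $r=1,\dots,R$, let $\hat\theta_r$ minimize $g$ subject to $|\theta-\hat\theta_s|\ge\Delta/2$ for all $s<r$.

*Output:* $\hat\theta_1,\dots,\hat\theta_R$.

For $d=1$, each minimizer is an endpoint of an admissible interval or a critical point of $g^2$. The computation then needs one singular value decomposition and the roots of one polynomial of degree at most $4L$.

**Proposition IV.1.** *Assume (7) and (8). For every $\mathbf S$ of full column rank and every $\mathbf N$ with*

$$\zeta:=\frac{\|\mathbf N\|}{\sigma_{\min}(\mathbf S)}<\frac{\eta^3}{32\pi dLI},$$

*the output of Algorithm 1 satisfies, after relabeling,*

$$\max_r|\hat\theta_r-\theta_r|\le4\sqrt I\,\zeta/\eta^2.$$

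*Proof:* By (7), $\eta\le\|\mathbf a(\theta_r)-\mathbf a(\theta_s)\|\le2\pi dL\sqrt I\,|\theta_r-\theta_s|$ for $r\ne s$. The sources are therefore at least $\Delta$ apart.

Let $V=\operatorname{range}(\mathbf A)$. Since $\|\mathbf P_{\hat V}^\perp\mathbf T\|\le\|\mathbf N\|$, we have $\|\mathbf P_{\hat V}^\perp\mathbf A\mathbf S^T\|\le2\|\mathbf N\|$. The two subspaces have equal dimension, so $\|\mathbf P_{\hat V}^\perp-\mathbf P_V^\perp\|\le2\zeta/\eta$.

It follows that $g(\theta)$ differs from $\operatorname{dist}(\mathbf a(\theta),V)$ by at most $e_0=2\sqrt I\zeta/\eta$. In particular, $g(\theta_r)\le e_0$. By (8), any point with $g\le e_0$ lies within $2e_0/\eta<\Delta/4$ of a source.

Assume that the earlier selections lie this close to distinct sources. Every remaining source is then feasible in step 3, so the next selection has $g\le e_0$. It lies within $2e_0/\eta$ of a source, and the spacing rule excludes the sources already matched. Induction completes the proof. ∎

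## V. Comparison with the Uniform Linear Array

Take $d=D=1$, $p=1/I$ and $L\le I^b$ for a fixed $b$. In the range (6), Theorem III.1 gives

$$\log\frac1{\sigma_{\min}(\mathbf A)}\le C_b\,\frac{I}{I-R}\,\log^2I \tag{16}$$

for every array, with probability at least $1-1/I$. The factor $I/(I-R)$ is already needed for the ULA. The mechanism is the fluctuation of the logarithmic potential of the sources, which was used in [14] for square matrices.

**Proposition V.1.** *There is a constant $c>0$ with the following property. For the ULA $\{0,\dots,I-1\}$ with $R$ independent uniform sources and $\sqrt{2I}\le I-R\le cI$,*

$$\Pr\Big(\sigma_{\min}(\mathbf A)\le\sqrt I\,e^{-(R-1)/(I-R)}\Big)\ge c.$$

*Proof:* Rotate the sources so that $\theta_R=0$. Put

$$z_r=e(\theta_r),\qquad k=I-R,\qquad u=(R-1)/k,\qquad y=u/k\le\tfrac12,\qquad x=1-y.$$

The distance from the last column to the span of the others bounds $\sigma_{\min}(\mathbf A)$ from above. It equals $|F(1)|$ for some polynomial $F$ of degree less than $I$ that has unit coefficient norm and vanishes at $z_1,\dots,z_{R-1}$.

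The polynomial $F$ has at most $k$ further zeros. Reflection in the unit circle lets us assume that none lies in the open disk, without changing $|F|$ on the circle. For $|w|\ge1$ we have $|1-w|/|x-w|\le2/(1+x)\le e^y$. Since $|F(x)|\le\sqrt I$,

$$\log|F(1)|\le\log\sqrt I+u+\sum_{r<R}X_r,$$

where

$$X_r=\log\frac{|1-z_r|}{|x-z_r|}=-\sum_{j\ge1}\frac{1-x^j}{j}\cos(2\pi j\theta_r).$$

The $X_r$ are independent and centered, and their Fourier coefficients are comparable in modulus to $\min(y,1/j)$. By Parseval's identity, their variance is comparable to $y$. The Hausdorff–Young inequality gives $\mathbb E|X_r|^3=O(y)$.

The sum therefore has standard deviation comparable to $u$, and its Berry–Esseen error is $O(1/u)$. If $c$ is small, then $u$ is large, and the sum is at most $-2u$ with probability at least $c$. ∎

For large $I$ and $I-R\le I/\log I$, this shows that (16) is optimal up to its factor $\log^2I$.

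Some dependence on the aperture in (8) is also necessary. Take an odd $q\ge3$, the positions $0,q,\dots,(I-2)q$, and one more sensor at $2$. For $\xi=(q-1)/(2q)$ we have $|\xi|\ge1/3$, but $\|\mathbf a(\theta+\xi)-\mathbf a(\theta)\|\le2\pi/q$. Even for one source, the constant in (8) is then $O(I/L)$.

## VI. Conclusion

For independent uniform spatial frequencies and linearly independent signals, every array that generates its lattice resolves $I-O(\sqrt{I\log I})$ sources with high probability. At any fixed load below one, an inverse quasi-polynomial noise level suffices. Shift invariance makes the efficient algebraic method of [1] possible, but it is not needed to approach one source per sensor in noise.

The constants are large, so the theorem describes scaling and gives no useful numerical threshold for small arrays. It does not cover sensors off a lattice or rank-deficient signal matrices. We also leave open whether the tolerance at fixed load is inverse polynomial for every array.
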